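# The Complete Sum Rule for Contingent and Ursescu Derivatives of Two Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ward and Borwein bounded the contingent and Ursescu derivatives of a sum $f_1+f_2$, one direction at a time, by those of the summands. Under their qualification condition, and for lower semicontinuous summands with proper contingent derivatives, we prove an infinite family of further inequalities, indexed by closed polygons. For two locally Lipschitzian summands on $\mathbf R^n$ the enlarged list is complete: all data satisfying it come from actual functions. The classical rules alone are complete exactly when the two Clarke subdifferentials are homothetic. If these sets have interior and are not homothetic, polygons of bounded order never suffice. For $n\ge3$, neither do any rules that test the sum in a bounded number of directions. For transversal intersections of two closed sets, by contrast, the classical rules describe all possible contingent cones, provided that neither set's contingent cone contains the span of its Clarke cone.

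**Key words.** contingent derivative, Ursescu derivative, Clarke tangent cone, sum rule, cyclic inequalities

**AMS subject classifications.** Primary 49J52; secondary 26B05, 52A20.

## 1. Introduction

We work in $\mathbf R^n$, with closed unit ball $\mathbf B$, and write $t^+=\max\{t,0\}$. Tangent cones and generalized derivatives are always taken at the origin. Limits of sets are Painlevé–Kuratowski limits.

**DEFINITION 1.1.** Let $0\in C\subset\mathbf R^n$. The *contingent cone* and the *Ursescu (adjacent) cone* of $C$ are
$$K_C=\limsup_{t\downarrow0}C/t,\qquad k_C=\liminf_{t\downarrow0}C/t.$$
The *Clarke cone* $T_C$ consists of the vectors $v$ such that, whenever $C\ni x_j\to0$ and $t_j\downarrow0$, there are $v_j\to v$ with $x_j+t_jv_j\in C$.

If $f(0)=0$, the functions with epigraphs $K_{\operatorname{epi}f}$, $k_{\operatorname{epi}f}$ and $T_{\operatorname{epi}f}$ are the *contingent derivative* $f_+$, the *Ursescu derivative* $f_\square$ and the *upper subderivative* $f^\uparrow$.

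**DEFINITION 1.2.** Let $p$ be sublinear. A function $g$ is *$p$-Lipschitz* if $g(v)\le g(w)+p(v-w)$ for all $v,w$.

For two functions $f_1,f_2$ vanishing at $0$, put
$$p_i=f_i^\uparrow,\quad l_i=(f_i)_+,\quad u_i=(f_i)_\square,\quad l=(f_1+f_2)_+,\quad u=(f_1+f_2)_\square, \tag{1.1}$$
and $p=p_1+p_2$. Ward and Borwein [13] developed a calculus for these objects under the condition
$$\operatorname{dom}p_1-\operatorname{dom}p_2=\mathbf R^n. \tag{1.2}$$
For locally Lipschitzian summands (1.2) is automatic, and their Proposition 6.1 and Corollary 6.16 give
$$l_1+l_2\le l\le\min\{l_1+u_2,\ u_1+l_2\},\qquad \max\{l_1+u_2,\ u_1+l_2\}\le u\le u_1+u_2. \tag{1.3}$$
Their Corollary 3.6 and the elementary inclusions $K_C+T_C\subset K_C$, $k_C+T_C\subset k_C$ also give
$$l_i\le u_i,\qquad l_i,u_i\text{ are }p_i\text{-Lipschitz},\qquad l,u\text{ are }p\text{-Lipschitz}. \tag{1.4}$$
We call (1.3) and (1.4) the *classical rules*. Our question is how much more the three derivatives of each summand say about $l$ and $u$.

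**DEFINITION 1.3.** Let $A_1,A_2\subset\mathbf R^n$ be nonempty compact convex sets with support functions $p_1,p_2$. A *system over* $(A_1,A_2)$ is a list $(l_1,u_1,l_2,u_2,l,u)$ of positively homogeneous real functions. It is *admissible* if it satisfies (1.3) and (1.4). It is *attainable* if (1.1) holds for some locally Lipschitzian $f_1,f_2$ vanishing at $0$.

We determine the attainable systems. Section 2 collects the tools. In § 3 we prove new inequalities that couple different directions, and show that an admissible system is attainable exactly when it satisfies them. In § 4 we find the pairs $(A_1,A_2)$ for which they follow from the classical rules. In § 5 we show that for all other pairs with nonempty interiors the new list cannot be truncated. Section 6 treats the corresponding question for intersections.

The classical rules and their companions for tangent cones are developed further in [1] and [12]. The later work known to us, such as [2], [7] and [9], weakens the qualification conditions of the calculus. Its conclusions about tangents and directional derivatives still concern one direction at a time. Constructions of a single function with prescribed subdifferentials are well studied; see [5] and its references. We know of no earlier description of the attainable systems.

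Three ideas are borrowed. Alternating closed paths are the classical obstruction to writing a function as $g_1(x)+g_2(y)$ [6]. Lemma 2.4 builds a potential from cyclic inequalities in the manner of Rockafellar [10]. Lemma 5.2 uses the near additivity of $s\mapsto s\gamma(\log|s|)$, familiar from Kalton and Peck [8].

## 2. Preliminaries

We use the following standard facts.

**PROPOSITION 2.1.** (a) *([4, Chap. 2]) If $f$ is locally Lipschitzian and $f(0)=0$, then $f_+(v)$ and $f_\square(v)$ are the lower and upper limits of $f(tv)/t$ as $t\downarrow0$. The function $f^\uparrow$ is the support function of $\partial f(0)$, the convex hull of the limits of $\nabla f(x)$ as $x\to0$ outside any fixed null set.*

(b) *([3]; see also [7]) If $C_1,C_2\subset\mathbf R^n$ contain $0$, are closed near $0$, and $T_{C_1}-T_{C_2}=\mathbf R^n$, then for some $M$ and all $x$ near $0$,*
$$d(x,C_1\cap C_2)\le M\,[d(x,C_1)+d(x,C_2)]. \tag{2.1}$$

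(c) *([11, Thm. 4.18]) Every sequence of subsets of $\mathbf R^n$ containing $0$ has a convergent subsequence.*

If $p$ is the support function of a compact convex set $A$, a real function is $p$-Lipschitz exactly when it is Lipschitzian with gradient in $A$ almost everywhere. Finite-valued infima and suprema of such functions are again $p$-Lipschitz.

For $\varepsilon,R>0$ let
$$\chi_{\varepsilon,R}(x)=\min\{1,\ \varepsilon(\log(R/|x|))^+\},\qquad \chi_{\varepsilon,R}(0)=1.$$
This Lipschitzian cutoff equals $1$ near $0$, vanishes for $|x|\ge R$, and satisfies
$$|x|\,|\nabla\chi_{\varepsilon,R}(x)|\le\varepsilon\quad\text{a.e.} \tag{2.2}$$
It lets us enlarge a Clarke subdifferential without affecting the other two derivatives.

**LEMMA 2.2.** *Let $A$ be compact and convex, and let $(a_j)\subset A$ have every point of $A$ as a cluster point. Let $F$ be Lipschitzian, with $F(0)=0$ and $d(\nabla F(x),A)\to0$ as $x\to0$ outside a null set. Fix a unit vector $e$ and put $x_j=2^{-j}e$ for $j\ge1$. Then there is a Lipschitzian $f$ with $f-F=o(|x|)$, $\partial f(0)=A$, and $\nabla f=a_j$ near $x_j$.*

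*Proof.* The balls $x_j+8^{-j}\mathbf B$ are disjoint. Put $f=F$ outside them, and on the $j$th ball put
$$f(x)=F(x)+\chi_{1/j,\,8^{-j}}(x-x_j)\,\big[F(x_j)+\langle a_j,x-x_j\rangle-F(x)\big].$$
The bracket is $O(|x-x_j|)$, uniformly in $j$. Hence $f-F=o(|x|)$. By (2.2), on the $j$th ball $\nabla f$ is within $O(1/j)$ of a convex combination of $\nabla F$ and $a_j$. Now apply Proposition 2.1(a). □

**DEFINITION 2.3.** Fix sublinear functions $p_1,p_2$. A *polygon of order $m\ge1$* is a list $\Pi=(v_1,w_1,\dots,v_m,w_m)$ of points. With $v_{m+1}=v_1$, its *cost* is
$$c(\Pi)=\sum_{j=1}^m\big[p_1(v_j-w_j)+p_2(v_{j+1}-w_j)\big].$$
A function $g$ is *$m$-cyclic* if
$$\sum_jg(v_j)\le\sum_jg(w_j)+c(\Pi) \tag{2.3}$$
for all polygons of order at most $m$. It is *split* if $g=g_1+g_2$, where $g_i$ is $p_i$-Lipschitz.

A split function is $m$-cyclic for every $m$. To see this, add the inequalities $g_1(v_j)\le g_1(w_j)+p_1(v_j-w_j)$ and $g_2(v_{j+1})\le g_2(w_j)+p_2(v_{j+1}-w_j)$. We need the converse in sandwich form.

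**LEMMA 2.4.** *Let $p_1,p_2$ be finite, and let $\varphi,\psi$ be real functions on a nonempty set $E\subset\mathbf R^n$. Suppose that*
$$\sum_j\varphi(v_j)\le\sum_j\psi(w_j)+c(\Pi) \tag{2.4}$$
*for every polygon in $E$ whose $v_j$ are distinct and whose $w_j$ are distinct. Then some split function $g:\mathbf R^n\to\mathbf R$ satisfies $\varphi\le g\le\psi$ on $E$.*

*Proof.* A polygon with a repeated $v_j$, or a repeated $w_j$, breaks at that point into two shorter polygons. Both sides of (2.4) add under this operation. Thus (2.4) holds for all polygons in $E$.

Fix $v_1\in E$ and define
$$g_2(x)=\inf\sum_{j=1}^m\big[\psi(w_j)-\varphi(v_j)+p_1(v_j-w_j)+p_2(v_{j+1}-w_j)\big].$$
Here $v_{m+1}=x$, and the infimum is over $m\ge1$ and $w_1,v_2,\dots,v_m,w_m\in E$. Each sum is $p_2$-Lipschitz in $x$ and nonnegative at $x=v_1$. So $g_2$ is finite and $p_2$-Lipschitz.

Let $v,w\in E$. Extending a chain that ends at $v$ by $w_{m+1}=v_{m+2}=w$ gives
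$$g_2(w)\le g_2(v)+\psi(w)-\varphi(v)+p_1(v-w).$$
It follows that
$$g_1(x)=\inf_{w\in E}\,[\psi(w)-g_2(w)+p_1(x-w)]$$
satisfies $\varphi-g_2\le g_1\le\psi-g_2$ on $E$. Hence $g_1$ is finite and $p_1$-Lipschitz, and $g=g_1+g_2$ has the required properties. □

Finally, we may subtract a linear function $\langle c_i,\cdot\rangle$ from $p_i,l_i,u_i$, and subtract $\langle c_1+c_2,\cdot\rangle$ from $l,u$. This affects neither admissibility, nor attainability, nor the inequalities of the next section. So $A_1$ and $A_2$ may be translated independently.

## 3. The polygon inequalities and their completeness

The *polygon inequalities of order $m$* state that, for every polygon $\Pi$ of order $m$,
$$u(v_1)+\sum_{j=2}^ml(v_j)\le\sum_{j=1}^mu(w_j)+c(\Pi), \tag{3.1}$$
$$\sum_{j=1}^ml(v_j)\le l(w_1)+\sum_{j=2}^mu(w_j)+c(\Pi). \tag{3.2}$$
For $m=1$ they say that $u$ and $l$ are $p$-Lipschitz. We first prove them without any Lipschitz assumption.

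**THEOREM 3.1.** *Let $f_1,f_2:\mathbf R^n\to(-\infty,+\infty]$ vanish at $0$ and have epigraphs closed near the origin. With the notation (1.1), assume that (1.2) holds and that $l_1,l_2$ never equal $-\infty$. Then the polygon inequalities of every order hold.*

*Proof.* Take any sequence $t_\nu\downarrow0$. By Proposition 2.1(c), after passing to a subsequence,
$$(\operatorname{epi}f_i)/t_\nu\to\operatorname{epi}g_i,\qquad i=1,2,$$
for some functions $g_i\ge l_i>-\infty$. The definition of the Clarke cone gives $\operatorname{epi}g_i+\operatorname{epi}p_i\subset\operatorname{epi}g_i$. Thus $g_i$ is $p_i$-Lipschitz, and $g=g_1+g_2$ satisfies (2.3).

Put $f=f_1+f_2$. We claim that
$$(\operatorname{epi}f)/t_\nu\to\operatorname{epi}g. \tag{3.3}$$
If $v_\nu\to v$, then $\liminf f(t_\nu v_\nu)/t_\nu\ge g_1(v)+g_2(v)$. So the upper limit of the sets in (3.3) lies in $\operatorname{epi}g$. For the other inclusion let
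$$C_i=\{(x,r_1,r_2):f_i(x)\le r_i\}.$$
By (1.2), $T_{C_1}-T_{C_2}=\mathbf R^{n+2}$. If $r_i\ge g_i(v)$ are real numbers, then $t_\nu(v,r_1,r_2)$ is within $o(t_\nu)$ of each $C_i$. By (2.1) it is within $o(t_\nu)$ of $C_1\cap C_2$. Hence $(v,r_1+r_2)$ belongs to the lower limit in (3.3), which proves the claim.

In particular $l\le g\le u$. Also $l\ge l_1+l_2>-\infty$, so all sums in (3.1) and (3.2) are defined.

Let $r<u(v_1)$. Since $(v_1,r)\notin k_{\operatorname{epi}f}$, we can start with a sequence for which $(\operatorname{epi}f)/t_\nu$ stays a fixed distance from $(v_1,r)$. Then $g(v_1)>r$, and (2.3) gives (3.1) with $r$ in place of $u(v_1)$. Let $r\uparrow u(v_1)$.

For (3.2) we may assume that $l(w_1)$ is finite. Start with a sequence along which the distance from $(w_1,l(w_1))$ to $(\operatorname{epi}f)/t_\nu$ tends to $0$. Then $g(w_1)=l(w_1)$, and (2.3) gives (3.2). □

For the converse we first construct the possible limits $g_i$, and then place them at different scales. Call $(g_1,g_2)$ *feasible* for a system if each $g_i$ is $p_i$-Lipschitz and
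$$l_i\le g_i\le u_i\quad(i=1,2),\qquad l\le g_1+g_2\le u.$$
For an admissible system, $(l_1,u_2)$ and $(u_1,l_2)$ are feasible.

**LEMMA 3.2.** *Suppose that an admissible system satisfies all the polygon inequalities. For each $v\in\mathbf R^n$ there is a feasible pair with $g_1(v)+g_2(v)=u(v)$, and there is one with $g_1(v)+g_2(v)=l(v)$.*

*Proof.* Apply Lemma 2.4 with $E=\mathbf R^n$, $\psi=u$, and $\varphi=l$ except that $\varphi(v)=u(v)$. If the $v_j$ are distinct, at most one equals $v$, and after a cyclic relabeling it is $v_1$. So (2.4) follows from (3.1) and $l\le u$. We obtain a split function $g=g_1+g_2$ with $l\le g\le u$ and $g(v)=u(v)$. Lowering $\psi(v)$ to $l(v)$ instead, and using (3.2), gives one with $g(v)=l(v)$.

In both cases $l_1(v)+l_2(v)\le g(v)\le u_1(v)+u_2(v)$. After transferring a constant from $g_2$ to $g_1$, we may therefore assume that $l_i(v)\le g_i(v)\le u_i(v)$. Put
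$$\tilde g_i=\max\{l_i,\min\{g_i,u_i\}\}.$$
This function is $p_i$-Lipschitz, lies between $l_i$ and $u_i$, and agrees with $g_i$ at $v$.

Where $\tilde g_1>g_1$ we have $\tilde g_1=l_1$, so $\tilde g_1+\tilde g_2\le l_1+u_2\le u$. The same argument applies where $\tilde g_2>g_2$. Elsewhere $\tilde g_1+\tilde g_2\le g\le u$. The bound $\tilde g_1+\tilde g_2\ge l$ is symmetric. Thus $(\tilde g_1,\tilde g_2)$ is feasible. □

**THEOREM 3.3.** *A system over $(A_1,A_2)$ is attainable if and only if it is admissible and satisfies the polygon inequalities of every order. In that case $f_1,f_2$ can be chosen so that also $\partial(f_1+f_2)(0)=A_1+A_2$.*

*Proof.* Necessity follows from the classical rules and Theorem 3.1.

For sufficiency, take $(l_1,u_2)$, $(u_1,l_2)$, and the two pairs of Lemma 3.2 for each $v$ in a countable dense subset of the unit sphere. List them as $(g_1^j,g_2^j)$, $j\ge0$, with each pair repeated infinitely often.

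Let $\chi_0=1$ and $\chi_j=\chi_{1/j,R_j}$ for $j\ge1$. Choose $R_j\downarrow0$ so quickly that $\chi_j=1$ on $R_{j+1}\mathbf B$. The functions $\omega_j=\chi_j-\chi_{j+1}$ form a locally finite partition of unity on $\mathbf R^n\setminus\{0\}$, and $\omega_j=1$ on the sphere of radius $t_j=R_{j+1}$. Define
$$F_i(x)=\sum_{j\ge0}\omega_j(x)\,t_j\,g_i^j(x/t_j),\qquad F_i(0)=0.$$
The bounds in the definition of feasibility are positively homogeneous. Hence
$$l_i\le F_i\le u_i,\qquad l\le F_1+F_2\le u.$$
Moreover, $F_i(t_jv)/t_j=g_i^j(v)$ for unit vectors $v$. By the choice of the pairs, $F_i$ has contingent and Ursescu derivatives $l_i,u_i$. Those of $F_1+F_2$ equal $l,u$ on a dense set of directions, and hence everywhere by continuity.

There is $M$ such that $|g_i^j(x)|\le M|x|$ for all $i,j$. Almost everywhere, at most one $\nabla\chi_j$ is nonzero. By (2.2), $d(\nabla F_i,A_i)\le2M/j$ where $\nabla\chi_j\ne0$, and $\nabla F_i\in A_i$ almost everywhere else. So $F_i$ is Lipschitzian and Lemma 2.2 applies to it.

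Use that lemma with the same points $x_j$ for both functions, and with a sequence $(a_{1j},a_{2j})$ clustering at every point of $A_1\times A_2$. The resulting functions satisfy $\partial f_i(0)=A_i$ and $\partial(f_1+f_2)(0)=A_1+A_2$. Since $f_i-F_i=o(|x|)$, the other six derivatives are unchanged. □

*Remark 3.4.* Suppose that $l$ and $u$ are the minimum and maximum of one finite family of $m$-cyclic functions. Then the polygon inequalities of orders at most $m$ hold. Indeed, apply (2.3) to a member attaining $u(v_1)$, or to one attaining $l(w_1)$.

**COROLLARY 3.5.** *Let $p_1,p_2$ be finite, and let $l_i\le u_i$ be positively homogeneous real $p_i$-Lipschitz functions. Let $l$ be either of its two bounds in (1.3), and let $u$ be either of its two bounds. Then the resulting system is attainable.*

*Proof.* The system is admissible. Apply Remark 3.4 to the split functions $l_1+u_2$ and $u_1+l_2$, adding $l_1+l_2$ or $u_1+u_2$ to the family as required. □

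Thus no bound in (1.3) can be improved in any single direction. The additional information in Theorem 3.1 lies entirely in relations between directions.

## 4. When the classical rules suffice

Put $A=A_1+A_2$. We call $A_1,A_2$ *homothetic* if
$$A_1=\lambda A+c,\qquad A_2=(1-\lambda)A-c$$
for some $\lambda\in[0,1]$ and $c\in\mathbf R^n$. This includes the case in which one set is a point, and it always holds when $n=1$.

Recall that $p_i$ is differentiable at $y$ exactly when $\langle\cdot,y\rangle$ has a unique maximizer on $A_i$. That maximizer is $\nabla p_i(y)$.

**LEMMA 4.1.** *If $A_1,A_2$ are not homothetic, there are points $y,z$ at which both $p_1$ and $p_2$ are differentiable, such that the vectors $d_i=\nabla p_i(z)-\nabla p_i(y)$, $i=1,2$, are linearly independent.*

*Proof.* Suppose that $d_1,d_2$ are dependent for all $y,z$ in the full-measure set $D$ of common differentiability points. By uniqueness of the maximizers, $\langle d_i,z\rangle>0$ unless $d_i=0$. Hence $d_1=\lambda(d_1+d_2)$ for some $\lambda\in[0,1]$ depending on $y,z$.

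It follows that $\nabla p_1=\phi\circ\nabla p$ on $D$ for a map $\phi$ on $X=\nabla p(D)$, and that
$$\phi(\xi)-\phi(\xi')=\lambda_{\xi\xi'}(\xi-\xi'),\qquad \lambda_{\xi\xi'}\in[0,1],$$
for distinct $\xi,\xi'\in X$. The points of $X$ are extreme in $A$, so any three distinct ones are affinely independent. Adding the displayed equations around a triangle shows that its three coefficients agree. Therefore all coefficients equal one number $\lambda$, and $\nabla p_1=\lambda\nabla p+c$ on $D$. This gives $p_1=\lambda p+\langle c,\cdot\rangle$, so the sets are homothetic. □

**THEOREM 4.2.** *Every admissible system over $(A_1,A_2)$ is attainable if and only if $A_1,A_2$ are homothetic. If they are not, some admissible system violates a polygon inequality of order two.*

*Proof.* In the homothetic case, every $p$-Lipschitz function $g$ splits as
$$\big(\lambda g+\langle c,\cdot\rangle\big)+\big((1-\lambda)g-\langle c,\cdot\rangle\big).$$
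Apply Remark 3.4 to the family $\{l,u\}$, and then Theorem 3.3.

Otherwise take $y,z$ from Lemma 4.1, and translate the sets so that $\nabla p_i(y)=0$. Then $A_i$ contains the segment $[0,d_i]$, $p_i(y)=0$, and $p_i(z)=\langle d_i,z\rangle\ge0$. Put
$$\alpha=\max\{\langle d_1,\cdot\rangle,0\},\qquad\beta=\min\{\langle d_2,\cdot\rangle,0\}.$$
For $\varepsilon\in(0,1)$ define
$$l_1=0,\qquad u_1=\varepsilon\alpha,\qquad l_2=\varepsilon\beta,\qquad u_2=0,$$
$$l=\min\{0,\varepsilon(\alpha+\beta)\},\qquad u=\min\{\varepsilon\alpha,(\alpha+\beta)^+\}.$$
Since $\beta\le0\le\alpha$, (1.3) holds. Since $[0,d_i]\subset A_i$, so does (1.4).

Choose $e$ with $\langle d_1,e\rangle=1$ and $\langle d_2,e\rangle=-1$, and consider the polygon
$$v_1=Re+z,\qquad w_1=(R+\tau)e,\qquad v_2=Re+y,\qquad w_2=Re.$$
Its cost does not depend on $R$, and as $\tau\downarrow0$ it equals
$$p_1(z-\tau e)+p_2(y-\tau e)+p_1(y)+p_2(z)=p(z)-\tau+o(\tau).$$
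Fix $\tau>0$ for which the cost is below $p(z)-\tau/2$. Then fix $\varepsilon$ with $\varepsilon|\langle d_1+d_2,y\rangle|\le\tau/2$. For large $R$,
$$u(v_1)=p(z),\qquad l(v_2)\ge-\tau/2,\qquad u(w_1)=u(w_2)=0.$$
Thus (3.1) fails, and the system is not attainable. □

## 5. Limitations of rules of bounded length

Throughout this section, until the final remark, $A_1$ and $A_2$ have nonempty interiors and are not homothetic. We first normalize them.

Take $y,z$ from Lemma 4.1 and put $a_i=\nabla p_i(y)$. Then
$$(A_1-a_1)\cap(a_2-A_2)=\{0\},$$
because $\langle\cdot,y\rangle$ is negative on the nonzero vectors of the first set and positive on those of the second. By compactness, $(A_1-c_1)\cap(c_2-A_2)$ shrinks to $\{0\}$ as $c_i\in\operatorname{int}A_i$ tends to $a_i$. At the same time, $\nabla p_i(z)-c_i$ tends to $d_i$.

Replacing $A_i$ by $A_i-c_i$ for suitable $c_i$, we may therefore assume the following:

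- $0\in\operatorname{int}A_i$, and the vectors $q_i=\nabla p_i(z)$ span a plane $Y$.
- If $e\in Y$ is defined by $\langle q_1,e\rangle=1$ and $\langle q_2,e\rangle=-1$, then
$$\sigma:=\max\{\langle\xi,e\rangle:\xi\in A_1\cap(-A_2)\}<1.$$

Since $p_1(z-\tau e)=p_1(z)-\tau+o(\tau)$ and $p(z)>0$, we can fix $\tau>0$ and $\theta\in(0,1)$ with
$$\tau\sigma+p_1(z-\tau e)+p_2(z)<\theta p(z). \tag{5.1}$$
We then fix $\kappa>0$ with
$$[0,\theta q_i]+3\kappa\mathbf B\subset A_i,\qquad i=1,2. \tag{5.2}$$
For a positively homogeneous $h$ with $|h|\le2\kappa|\cdot|$, let $\mathcal S(h)$ be the system
$$u_i=-l_i=\kappa|\cdot|,\qquad l=\min\{h,0\},\qquad u=\max\{h,0\}.$$

**LEMMA 5.1.** (a) *If $h$ is $m$-cyclic, then $\mathcal S(h)$ is admissible and satisfies the polygon inequalities of orders at most $m$. If $h$ is split, then $\mathcal S(h)$ is attainable.*

(b) *Suppose that, for some $w$ and some $t>0$, $h$ vanishes near the segment $[w,w+t\tau e]$ and $h(w+tz)=\theta tp(z)$. Then $\mathcal S(h)$ is not attainable.*

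*Proof.* (a) Condition (1.3) is immediate, and $l_i,u_i$ are $p_i$-Lipschitz by (5.2). The zero function is split. Apply Remark 3.4 to $\{0,h\}$, and then Theorem 3.3.

(b) If the system were attainable, Theorem 3.3 and Lemma 3.2 would give a feasible pair with $(g_1+g_2)(w+tz)=\theta tp(z)$. Near the segment we have $g_1=-g_2$, so $\nabla g_1\in A_1\cap(-A_2)$ almost everywhere there. Hence $g_1(w+t\tau e)+g_2(w)\le t\tau\sigma$. It follows that
$$\begin{aligned}\theta tp(z)&\le g_1(w+t\tau e)+tp_1(z-\tau e)+g_2(w)+tp_2(z)\\&\le t\,[\tau\sigma+p_1(z-\tau e)+p_2(z)],\end{aligned}$$
contrary to (5.1). □

We now construct a function with this obstruction whose slope changes too slowly for short polygons to detect it. Put
$$p_i'(v)=\theta\langle q_i,v\rangle^++\kappa|v|.$$
This is the support function of $[0,\theta q_i]+\kappa\mathbf B$, so $p_i'\le p_i$. Let $\pi$ be the orthogonal projection onto $Y$.

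**LEMMA 5.2.** *For each $m\ge1$ there is a positively homogeneous function $h=h\circ\pi$ such that*

(i) *$|h|\le\kappa|\cdot|$;*

(ii) *$h$ vanishes near the open ray through $e$, and $h(e+tz)=\theta tp(z)$ for some $t>0$;*

(iii) *$h$ is $m$-cyclic with respect to $p_1',p_2'$.*

*Proof.* Put $q=q_1+q_2$, $s(v)=\langle q,v\rangle$ and $r(v)=|q|\,|\pi v|$, so that $|s|\le r$. Let $\varepsilon=\kappa/(5m|q|)$. For a large number $L$, choose a smooth $\gamma:\mathbf R\to[0,\theta]$ that has compact support in $(-\infty,-L)$, attains the value $\theta$, and satisfies $|\gamma'|\le\varepsilon$. Define
$$h=s\,\gamma\big(\log(|s|/r)\big),$$
with $h=0$ where $s=0$.

Since $|h|\le\exp(-L)\,r$, (i) holds for large $L$. Since $s(e)=0<r(e)$, the function $h$ vanishes near the open ray through $e$. At $e+tz$ we have $s=tp(z)>0$, and $\log(s/r)\to-\infty$ as $t\downarrow0$. Take $L$ so large that $\log(s/r)>-L$ at $t=1$. The intermediate value theorem then gives (ii).

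For (iii), consider a polygon of order at most $m$, and let $\delta$ be the diameter of its vertex set. Let $I$ be the smallest interval containing the values of $s$ at the vertices. Let $S$ and $R$ be the largest values of $|s|$ and $r$ there. We may assume $S>0$, since otherwise $h$ vanishes at every vertex. Put
$$\phi(s)=s\,\gamma(\log(|s|/R)),\qquad\phi(0)=0,\qquad\gamma_*=\gamma(\log(S/R)).$$
At each vertex with $s\ne0$,
$$|h-\phi(s)|\le\varepsilon|s|\log(R/r)\le\varepsilon(R-r)\le\varepsilon|q|\delta.$$
On $I\setminus\{0\}$,
$$|\phi'(s)-\gamma_*|\le\varepsilon\big(1+\log(S/|s|)\big).$$

One endpoint of $I$ is $\pm S$. If $|I|\le S$, the mean of $\log(S/|s|)$ over $I$ is at most its mean over $[0,S]$, which is $1$. If $|I|>S$, its integral over $I$ is at most $2S$. In both cases the integral is at most $2|I|$, and $|I|\le|q|\delta$.

Together these estimates show that $h-\gamma_*s$ oscillates by at most $5\varepsilon|q|\delta$ on the vertices. Therefore
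$$\sum_j[h(v_j)-h(w_j)]\le\gamma_*\sum_j\big[\langle q_1,v_j-w_j\rangle+\langle q_2,v_{j+1}-w_j\rangle\big]+\kappa\delta.$$
Here $0\le\gamma_*\le\theta$, and $\delta$ is at most the Euclidean perimeter. So the right side is at most the cost of the polygon for $p_1',p_2'$. □

**THEOREM 5.3.** *Let $A_1,A_2\subset\mathbf R^n$ be compact convex sets that have nonempty interiors and are not homothetic.*

(a) *For every $m$, some admissible system over $(A_1,A_2)$ satisfies the polygon inequalities of all orders at most $m$ and is not attainable.*

(b) *Suppose $n\ge3$. For every $N$ there is an admissible, unattainable system over $(A_1,A_2)$ with the following property. Given any $N$ rays from the origin, some attainable system has the same $A_i,l_i,u_i$, and has the same $l$ and $u$ on those rays.*

*Proof.* (a) Take $h$ from Lemma 5.2. Since $p_i'\le p_i$, both parts of Lemma 5.1 apply, the second with $w=e$.

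(b) We may assume $N\ge2$. Take $h$ from Lemma 5.2 with $m=N+1$. Choose a unit vector $\nu\perp Y$, and write $x=\pi v$, $\zeta=\langle\nu,v\rangle$. Put
$$M=\kappa+\max_i|q_i|,\qquad R=\frac{\kappa}{3M},\qquad\chi=\chi_{\kappa/M,\,R}.$$
For a function $G$ on $Y$, define a positively homogeneous function on $\mathbf R^n$ by
$$\widehat G(v)=\zeta\,(\chi G)(x/\zeta)\quad\text{if }\zeta>0,\qquad\widehat G(v)=0\quad\text{if }\zeta\le0.$$
We show that $\mathcal S(\widehat h)$ has the stated properties. Note that $|\widehat h|\le|h|$.

For $v$ near $0$ we have $\widehat h(\nu+v)=h(v)$. So Lemma 5.1(b) applies for small $\lambda>0$, with $w=\nu+\lambda e$ and with $\lambda t$ in place of $t$. Thus $\mathcal S(\widehat h)$ is not attainable.

Now let $N$ rays be given. On each ray that meets $\{\zeta=1\}$, take the intersection point and project it to $Y$. Let $E$ consist of these projections and $0$. A polygon in $E$ with distinct $v_j$ has order at most $N+1$. Lemma 2.4, applied in $Y$ with $\varphi=\psi=h$, therefore gives $p_i'$-Lipschitz functions $G_i$ with $G_1+G_2=h$ on $E$. After transferring a constant, $G_1(0)=G_2(0)=0$.

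We have $|G_i(x)|\le M|x|$. By (2.2), the function $H_i=\chi G_i$ satisfies, almost everywhere,
$$\nabla H_i\in[0,\theta q_i]+2\kappa\mathbf B,\qquad|\nabla H_i|\le2M,\qquad|H_i|\le MR.$$
It vanishes outside $R\mathbf B$. For $\zeta>0$ and $x'=x/\zeta$,
$$\nabla\widehat G_i(v)=\nabla H_i(x')+\big[H_i(x')-\langle x',\nabla H_i(x')\rangle\big]\nu.$$
The bracket is at most $3MR=\kappa$ in absolute value. Also $|\widehat G_i|\le\kappa\zeta^+$, so $\widehat G_i$ is continuous across $\zeta=0$. By (5.2), it is $p_i$-Lipschitz.

Thus $g=\widehat G_1+\widehat G_2$ is split, satisfies $|g|\le2\kappa|\cdot|$, and equals $\widehat h$ on the given rays. By Lemma 5.1(a), $\mathcal S(g)$ is attainable.

Finally, $\widehat h$ agrees with a split function at any two points. Hence it is $1$-cyclic, and $\mathcal S(\widehat h)$ is admissible. □

*Remark 5.4.* (a) Theorem 5.3(b) does not depend on the form of our inequalities. Consider any necessary condition for attainability that uses the data of the summands arbitrarily, but tests $l$ and $u$ in at most $N$ directions at a time. The unattainable system $\mathcal S(\widehat h)$ satisfies every such condition.

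(b) The interiority assumption cannot simply be omitted. On $\mathbf R^2$ let $p_1(v)=|v^1|$ and $p_2(v)=|v^2|$, where superscripts denote coordinates. In a polygon of order $m\ge3$, replace $w_2,v_3,w_3$ by the single point $w'=(w_2^1,w_3^2)$. Add either inequality for this shorter polygon to (3.1) for $(w',w_2,v_3,w_3)$. The result is the corresponding inequality for the original polygon. So orders one and two suffice in this case.

## 6. Contingent cones of transversal intersections

Let $C_1,C_2$ be closed sets with Clarke, Ursescu and contingent cones $T_i,k_i,K_i$, and suppose that $T_1-T_2=\mathbf R^n$. By [13, Cors. 3.4 and 6.15], the Ursescu cone of $C_1\cap C_2$ is $k_1\cap k_2$, and its contingent cone $K$ satisfies
$$(K_1\cap k_2)\cup(k_1\cap K_2)\subset K\subset K_1\cap K_2,\qquad K+(T_1\cap T_2)\subset K. \tag{6.1}$$
We show that, under a nondegeneracy condition, nothing can be added to (6.1). We begin with a version of Lemma 2.2 for sets.

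**LEMMA 6.1.** *Let $T$ be a closed convex cone. Let $D$ be closed, with $0\in D$, $D+T\subset D$ and $\operatorname{span}T\not\subset K_D$. Then there is a closed set $C\ni0$ with $T_C=T$ and $d(x,C)-d(x,D)=o(|x|)$.*

*Proof.* Take $a\in\operatorname{ri}T$. Since $T\subset K_D$, the cone $T$ is not a subspace, so $-a\notin T$.

Suppose first that $T$ has interior. If $n=1$, then $D=T$ and we take $C=D$. Otherwise choose linear coordinates in which $a$ points vertically upward. Then $T=\operatorname{epi}\rho$ for a finite sublinear $\rho$, and $D=\operatorname{epi}F$ for a $\rho$-Lipschitz $F$. We have $F(0)=0$, since $D$ is not a neighborhood of $0$. Apply Lemma 2.2 to $F$ and the set with support function $\rho$, and let $C=\operatorname{epi}f$.

If $T$ has no interior, choose a unit vector $\nu\perp T$. For $j\ge1$ put
$$S_j=\{x:|\langle\nu,x\rangle-4^{-j}|<8^{-j}\},\qquad c_j=2^{-j}a+4^{-j}\nu.$$
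These slabs have disjoint closures. For each $j$, replace $D\cap S_j$ by the closure of its orthogonal projection onto one bounding hyperplane of $S_j$, and add the set $c_j+T$. Call the result $C$.

A limit of new points with $j\to\infty$ lies in $D\cap\nu^\perp$, so $C$ is closed. Also $C+T\subset C$, and $C$ coincides with $c_j+T$ near $c_j$. Hence $T_C=T$.

A point of $S_j$ has norm at least $4^{-j}/2$ and is moved by at most $2\cdot8^{-j}$. A point of $c_j+T$ has norm at least $2^{-j}d(-a,T)$ and lies within $4^{-j}$ of $D$. These bounds give the distance estimate. □

**THEOREM 6.2.** *For $i=1,2$, let $T_i$ be a closed convex cone and let $k_i\subset K_i$ be closed cones, all containing $0$, with*
$$k_i+T_i\subset k_i,\qquad K_i+T_i\subset K_i,\qquad\operatorname{span}T_i\not\subset K_i.$$
*Suppose that $T_1-T_2=\mathbf R^n$. Then every closed cone $K$ satisfying (6.1) equals $K_{C_1\cap C_2}$ for some closed sets $C_i$ whose Clarke, Ursescu and contingent cones are $T_i,k_i,K_i$.*

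*Proof.* Transversality gives a vector $a\in\operatorname{ri}T_1\cap\operatorname{ri}T_2$. It also gives a constant $M$ such that every $x$ can be written as $b_1-b_2$ with $b_i\in T_i$ and $|b_i|\le M|x|$.

If $v\in K_i$ and $\varepsilon>0$, then $v+\varepsilon a\notin-T_i$. Otherwise $-v\in\operatorname{ri}T_i$, and $v+T_i\subset K_i$ would be a neighborhood of $0$ in $\operatorname{span}T_i$.

Write $K_{\{i\}}=K_i$ and $K_{\{1,2\}}=K$. By the preceding paragraph we can choose nonempty sets $J_j\subset\{1,2\}$ and vectors $v_j\in K_{J_j}$ with
$$\delta_j:=\min_{i\in J_j}d(0,v_j+T_i)>0,$$
such that, for each $J$, the vectors $v_j$ with $J_j=J$ cluster at every point of $K_J$. Choose $t_j\downarrow0$ with
$$t_{j+1}|v_{j+1}|\le4^{-j}t_j\delta_j, \tag{6.2}$$
and put
$$D_i=k_i\cup\bigcup_{j:\ i\in J_j}(t_jv_j+T_i).$$
Since $\delta_j\le|v_j|$, both $t_j|v_j|$ and $t_j\delta_j$ decrease to $0$. The set $D_i$ is closed, satisfies $D_i+T_i\subset D_i\subset K_i$, and has contingent cone $K_i$.

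Let $s_j=2^{-j}t_j\delta_j$. The pieces of index at most $j$ are at distance at least $2^js_j$ from the origin. The later pieces lie within $2^{-j}s_j$ of $T_i\subset k_i$. Thus $D_i/s_j\to k_i$, and the Ursescu cone of $D_i$ is $k_i$.

Apply Lemma 6.1 to $D_i$ to obtain $C_i$. Its three cones are $T_i,k_i,K_i$. By (2.1), $v\in K_{C_1\cap C_2}$ exactly when, along some sequence $s\downarrow0$, there are points
$$x_i=sv+o(s)\in D_i,\qquad i=1,2. \tag{6.3}$$
The pieces with $J_j=\{1,2\}$ show that every $v\in K$ has this property.

Conversely, suppose that (6.3) holds. Then $v\in K_1\cap K_2$. If $v\in k_1\cup k_2$, then $v\in K$ by (6.1). Otherwise $x_i$ eventually lies in a piece of some index $j_i$, and for a constant $c>0$,
$$t_{j_i}\delta_{j_i}\le|x_i|=O(s),\qquad t_{j_i}|v_{j_i}|\ge d(x_i,k_i)\ge cs.$$
Hence $j_i\to\infty$, and (6.2) forces $j_1=j_2=j$ eventually. In particular $v_j\in K$.

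Write $x_2-x_1=b_1-b_2$ with $b_i\in T_i$ and $|b_i|=o(s)$. Then
$$x_1+b_1=x_2+b_2\in t_jv_j+(T_1\cap T_2)\subset K.$$
Dividing by $s$ and passing to the limit gives $v\in K$. □

*Remark 6.3.* The span condition cannot simply be dropped, since no closed subset of $\mathbf R$ has Clarke cone $[0,\infty)$ and contingent cone $\mathbf R$. Such a set would accumulate at $0$ from both sides without being a neighborhood of $0$. The left endpoints of its gaps would then exclude $1$ from the Clarke cone.

Theorems 3.3 and 6.2 cover locally Lipschitzian summands and, under the span condition, indicator functions. We do not know whether the classical rules and the polygon inequalities remain complete in the full lower semicontinuous setting of Theorem 3.1.
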